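# Preemptive Online Partitioning of Flows and the Binary Digits of $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flow of unknown duration is to be kept divided into $p$ contiguous blocks so that the heaviest block is light. Separators may be removed at any time, but can be inserted only at the current end of the flow. The optimal deterministic competitive ratio for this problem, also called online checkpointing, is known to tend to $\ln 4$. Konrad and Tonoyan observed that their scheme works best when $p$ is a power of two and behaves erratically for other $p$.

We show that a dependence on the digits of $p$ is part of the problem itself. For every $p\ge2$, the optimal deterministic ratio is
$$\ln 4+\Theta\big(\sqrt{\rho(p)}/p\big),$$
where $\rho(p)$ is the number of maximal runs of ones in the binary expansion of $p$. The excess over $\ln4$ is thus $\Theta(1/p)$ for powers of two and $\Theta(\sqrt{\log p}/p)$ for almost all $p$.

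Randomization removes this effect but does not change the limit: against an oblivious adversary, the optimal ratio is $\ln4\pm O(1/p)$ for every $p$.

## 1 Introduction

Konrad and Tonoyan [10] showed that a sequence arriving online can be kept in $p$ reasonably balanced blocks if the algorithm may remove separators. They isolated the task of merging blocks in a continuous problem, FLOW, and gave a scheme with ratio $1.68+O(1/p)$ when $p$ is a power of two. In their experiments, the ratio of this scheme is lowest at the powers of two and fluctuates strongly in between. They also showed that for $p=2$, randomization lowers the ratio from $2$ to about $1.344$. Two questions suggest themselves:

1. Are some values of $p$ inherently harder than nearby values, or does this happen only for particular schemes?
2. What does randomization achieve when $p$ is large?

**Flows and Checkpoints.** FLOW coincides with the online checkpointing problem of Ahlroth, Pottonen and Schumacher [1], with $p-1$ checkpoints and the maximum distance objective. Let $D_p$ and $R_p$ be its optimal deterministic and randomized ratios. Bringmann et al. [3] proved $D_p\le\ln4+O(1/\log p)$ when $p-1$ is a power of two. Bar-On et al. [2] proved that $D_p\to\ln4$ along all integers. The first question therefore concerns the order of $D_p-\ln4$. To our knowledge, no upper bound better than $O(1/\log p)$ and no lower bound better than $\Omega(1/p)$ was known.

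**Our Results.** Let $\rho(p)$ count the maximal runs of ones in the binary expansion of $p$. We give a deterministic algorithm with ratio $\ln4+O(\sqrt{\rho(p)}/p)$ (**Theorem 1**). Our main result is a matching lower bound for every $p$ (**Theorem 2**). Note that $\rho(p)=\Theta(\log p)$ outside a set of density zero.

We then give a randomized algorithm with ratio $\ln4+O(1/p)$ for every $p$ (**Theorem 3**) and prove $R_p\ge\frac{p}{p+3}\ln4$ (**Theorem 4**).

Both lower bounds also hold for partitioning integer sequences, already on all-ones sequences. For large $p$, this raises the randomized lower bound $6/5$ of [10] to $1.386$. The algorithms carry over to integer sequences with an additive term that depends on the largest weight (**Corollary 1**).

**Techniques.** An ideal scheme inserts $K\approx p/2$ separators each time the flow doubles. Half of them stay for one doubling, a quarter for two, and so on, like the marks on a ruler. This uses $2K$ separators on average. The number in use fluctuates, however, with a variance governed by the binary expansion of $K$.

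Our deterministic algorithm shortens some blocks in advance, so that they can be merged early when separators are scarce. It then pays for the mean absolute fluctuation, which is $O(\sqrt{\rho(p)})$, and not for the maximum. Our randomized algorithm lets the ratio fluctuate instead of the number of separators. In expectation this has only a second-order cost.

For the deterministic lower bound, we show that an algorithm that wastes $\Delta$ separators agrees with the ideal scheme up to $O(\Delta)$ defects per doubling. These defects can neutralize only $O(\Delta)$ runs of $p$. Each remaining run forces an oscillation at its own time scale, and a martingale inequality combines these oscillations.

**Further Related Work.** Geometric insertion times and ruler-like removal orders appear in [2, 3]. Random scaling is used in [10] for $p=2$. The sum $\sum_j\|K/2^j\|$ in Lemma 2 is familiar from the discrepancy of the van der Corput sequence (see [12]), and runs similarly govern the variance of digit-sum differences [8].

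The counting in Lemma 5 is in the spirit of de Bruijn and Erdős [4]. Testing a function scale by scale follows the discrepancy bounds of Roth [11] and Halász [9]. The token process in Section 4 resembles a rotor-router walk [6, 7].

**Outline.** Section 2 fixes the model and a common form for our algorithms. Section 3 treats deterministic algorithms, Section 4 randomized algorithms, and Section 5 integer sequences.

## 2 Preliminaries

We write $\log$ for the binary logarithm, $\{x\}$ for the fractional part, $\|x\|$ for the distance to the nearest integer, and $x^+=\max(x,0)$. Implied constants are absolute unless they carry a subscript.

**Definition 1 (FLOW).** At time $t$, an algorithm holds at most $k=p-1$ separators, which cut $[0,t]$ into blocks. The weight of a block is its length. The algorithm may remove separators and may insert one at position $t$. It makes finitely many insertions in every bounded time interval. The *bottleneck value* $g(t)$ is the largest weight of a block, and the competitive ratio is $\sup_{t\ge t_0}p\,\mathbb E[g(t)]/t$.

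The function $g$ is nondecreasing. By scaling, the warm-up time $t_0>0$ can be chosen freely.

In lower bounds we assume that algorithms are *lazy*: they remove a separator only to make room for a new one. Postponing removals in this way never increases $g$. In upper bounds we assume that $p$ is large, since ratio $p$ is trivial.

**Dyadic Schemes.** Both of our algorithms fix an integer $K$ and put
$$q=2^{1/K},\qquad \lambda=\ln q,\qquad J=\lfloor\log K\rfloor,\qquad M=2^J.$$
Note that $1/(1-q^{-1})\le2K$. Step $n$ inserts separator $n$ at time $t_n=\ell_1+\dots+\ell_n$. It completes *piece* $n$, which has weight $\ell_n$.

The *rank* of separator $i$ is $r(i)=1+\max\{j\le J:2^j\mid i\}$. If $r(i)=j\le J$, the *span* of $i$ consists of the $2^{j-1}$ pieces on each side of it. If $r(i)=J+1$, the span is $[0,t_{i+M}]$.

**Lemma 1.** (a) Every block lies in a single piece or in the span of a removed separator.

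(b) If $r(i)=j\le J$ and $\ell_m\le q^{m+c}$ for all pieces $m$ in the span of $i$, then the span has weight at most $q^{c+i+jK+1+4^j/K}$.

*Proof.* (a) If there are removed separators inside the block, take the rightmost one of highest rank. Neither endpoint of its span can lie in the interior of the block.

(b) Pairing pieces symmetrically bounds the weight by $q^{c+i+1/2}\,2^j\cosh(\lambda2^{j-1})$. Now use $\cosh x\le e^{x^2/2}$. ∎

**A Martingale Inequality.** We use Burkholder's weak-type inequality [5, Theorem 3.1]. If $f_1,\dots,f_n$ is a real martingale and $Q^2=\sum_{i\ge2}(f_i-f_{i-1})^2$, then for every $\tau>0$,
$$\tau\,\mathbb P[Q>\tau]\le3\,\mathbb E|f_n|.\tag{1}$$

## 3 Deterministic Partitioning

### 3.1 Algorithm

Let $K=\lfloor p/2\rfloor$. Suppose first that each separator $i$ stayed for exactly $r(i)K$ steps. After a late step $n$, the separators of age in $[jK,(j+1)K)$ would be the multiples of $2^j$ of that age, for $0\le j\le J$. Their total number would be
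$$\sum_{j=0}^J\frac K{2^j}-Z(n),\qquad Z=\sum_{j=0}^Jz_j,\qquad z_j(n)=\Big\{\frac{n-jK}{2^j}\Big\}-\Big\{\frac{n-(j+1)K}{2^j}\Big\}.\tag{2}$$

**Lemma 2.** For $n$ uniform modulo $M$, we have $\mathbb E[Z^2]\le8\rho(p)$.

*Proof.* Let $a_j=\|K/2^j\|$. Then $z_j=\pm(\mathbf 1_{A_j}-a_j)$, where $A_j$ is a cyclic interval of $a_j2^j$ residues modulo $2^j$. So $z_i$ has mean zero, and its sum over any interval is at most $a_i2^i$ in absolute value. For $i\le j$ this gives $|\mathbb E[z_iz_j]|\le a_i2^{i-j}$. Hence $\mathbb E[Z^2]\le4\sum_ia_i$.

Each run of ones is a difference of two powers of two, and $\sum_{i\ge0}\|2^c/2^i\|=1$ for every integer $c\ge0$. Thus $\sum_ia_i\le2\rho(K)\le2\rho(p)$. ∎

We give the even separators slightly longer lifetimes, chosen so that their removals never collide. For $2\le j\le J+1$ let $m_j=2^{\lceil j/2\rceil+1}$. Since $\sum_j1/m_j\le3/4$, we can greedily choose pairwise disjoint residue classes $C_j$ modulo $m_j$.

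All indices of rank $j$ are congruent modulo $m_j$. Let $d_j$ be the least integer that shifts them into $C_j$ and satisfies
$$d_j\ge jK+1+4^j/K\quad(j\le J),\qquad d_{J+1}\ge(J+3)K.$$

> **Algorithm 1.** In step $n=1,2,\dots$, insert separator $n$. At the same time:
> - if $n=i+d_{r(i)}$ for an even $i$, remove separator $i$;
> - otherwise, if $k$ separators were already in place, remove the oldest odd one.

At most $3K/2+O(J)$ even separators are in place at any time, so an odd one is available when needed. Infinitely many steps lie in no class $C_j$. Hence there are eventually exactly $k$ separators after each step, and every odd separator is removed at some point.

This schedule does not depend on the weights of the pieces, so we can use it to define them. If the odd separator $i$ is removed in step $n$, set
$$h_i=(K-(n-i))^+,\qquad \ell_i=\ell_{i+1}=q^{i-h_i}.$$

**Lemma 3.** Over any $M$ consecutive large indices, the values $h_i$ sum to $O(M\sqrt{\rho(p)})$.

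*Proof.* Let $X(n)$ count the even separators $i$ that are in place after step $n$ and have age at least $r(i)K$. For large $n$, the function $X$ has period $M$. Its mean is
$$O\Big(1+\sum_{j\le J}2^{-j}(m_j+4^j/K)\Big)=O(1).$$

The odd separators contribute at least $(K-1)/2$ to the count (2). So at most $2K-Z(n)-(K-1)/2+X(n)$ even separators are in place. Since $k\ge2K-1$, at least $(K-3)/2-|Z(n)|-X(n)$ odd ones are in place.

An odd separator $i$ removed in step $n$ is older than all of these. Therefore $h_i\le3+2|Z(n)|+2X(n)$. Among $M$ consecutive indices, those with $h_i>0$ are removed in distinct steps within a range of $M+K<3M$ steps. The claim follows from Lemma 2. ∎

**Theorem 1.** $D_p\le\ln4+O(\sqrt{\rho(p)}/p)$.

*Proof.* We have $\ell_m\le q^m$ for all $m$. We claim that a separator $i$ removed in step $n$ has a span of weight at most $q^n$. For odd $i$ the weight is $q^{i+K-h_i}\le q^n$. For ranks $2,\dots,J$ we use Lemma 1(b). For rank $J+1$ the weight is at most $2Kq^{i+M}\le q^{i+(J+3)K}$. By Lemma 1(a), $g(t)\le q^n$ on $[t_{n-1},t_n]$.

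For odd $i$ and $m\in\{i,i+1\}$ we have $\ell_m\ge q^m(1-\lambda(1+h_i))$. Over $M$ consecutive indices, $q^m$ changes by a factor of at most $2$. So Lemma 3 gives, for large $n$,
$$t_{n-1}\ge\frac{q^n}{\lambda}\Big(1-O\big(\lambda\sqrt{\rho(p)}\big)\Big).$$
The theorem follows because $p\lambda=\ln4+O(1/p)$. ∎

### 3.2 Lower Bound

Fix a lazy algorithm with $g(t)\le bt$ for all $t\ge1$. Then $pb\ge1$. We may assume $pb\le3/2$, since otherwise there is nothing to prove. In this subsection, put
$$q=\frac1{1-b},\qquad\lambda=\ln q,\qquad K=\frac{\ln2}\lambda,\qquad\Delta=p-2K.$$
Here $K=\Theta(p)$ need not be an integer. Our goal is $\Delta=\Omega(\sqrt{\rho(p)})$.

We measure times and positions on the scale $y=\log_qt$, and $|\cdot|$ denotes length on this scale. We study $[0,Y]$, where $Y$ is arbitrarily large compared with $p$.

**The Merge Tree.** The root is $[0,Y]$. If a node $v$ has separators in its interior, split it at the one removed last. Call this separator $x_v$ and its removal time $d_v$. Separators that are never removed have removal time $\infty$, with ties broken arbitrarily. Every leaf has length at most $1$, because it lies in one block when its right end is reached.

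If $d_v$ is finite, a new separator is inserted at time $d_v$ and outlives $x_v$. So all of $v$ has arrived by time $d_v$, and it then lies in one block. With $f(n)=(1-q^{-n})/(1-q^{-1})$, every interval $U=[r-n,r]\subseteq v$ therefore satisfies
$$q^{d_v}\ge q^rf(n).\tag{3}$$
For $n\ge1$, convexity of $\sinh$ gives $f(n)\ge nq^{-(n-1)/2}$. Hence, if $|U|\ge1$ and $\operatorname{mid}(U)$ is the midpoint of $U$,
$$d_v-x_v\ge K\log|U|+\operatorname{mid}(U)-x_v+\tfrac12.\tag{4}$$

The next lemma is essentially the lower bound of Bar-On et al. [2]. We need it without any rounding loss and include a short proof.

**Lemma 4.** $k\ge2K$, that is, $\Delta\ge1$.

*Proof.* Let $W(v)$ be the sum of $\ln^+(q^{c_u}f(|u|))$ over the inner nodes $u\subseteq v$, where $c_u$ is the length of the right child of $u$. By (3), each term is at most $\lambda$ times the time that $x_u$ spends in place before $Y+\log_q(1/b)$. So $W([0,Y])\le k\lambda Y+O_p(1)$.

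Let $\varphi(n)=0$ for $n\le1$, and $\varphi(n)=(n-1)\ln4-\ln f(n)$ for $n\ge1$. Since $f$ is bounded, it suffices to prove $W(v)\ge\varphi(|v|)$. By induction, this reduces to showing that for $a,c\ge0$ with $a+c\ge1$,
$$H(a,c):=\varphi(a)+\varphi(c)+\lambda c+2\ln f(a+c)-(a+c-1)\ln4\ge0.$$

For $a,c\ge1$, this is the AM-GM inequality applied to $f(a+c)=q^{-c}f(a)+f(c)$. Also $H(a,0)=\ln f(a)\ge0$ and $H(0,c)=\lambda c+\ln f(c)\ge0$. The remaining cases follow by concavity: $H$ is concave in each variable while it lies in $[0,1]$, and jointly concave on the triangle $a,c\le1\le a+c$. ∎

**Rigidity.** Lemma 4 settles our goal for bounded $p$, so let $p$ be large. Let $J$ now be the largest integer with $2^J\le K/72$, and let $Y$ be a multiple of $2^J$.

For $0\le j\le J$, let $\Pi_j$ be the partition of $[0,Y]$ into the maximal nodes of length at most $\frac32 2^j$. These partitions are nested. We measure their defects by
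$$\delta_j(A)=\Big|\frac{|A|}{2^j}-1\Big|,\qquad E_j=\sum_{A\in\Pi_j}\delta_j(A),\qquad E=\sum_{j=0}^JE_j.$$
The partition $\Pi_j$ has at most $Y/2^j+E_j$ members.

**Lemma 5.** $E=O(\Delta Y/K)$.

*Proof.* For an inner node $v$, define its actual and its nominal lifetime by
$$\sigma_v=\min\{J+1,(d_v-x_v)/K\},\qquad\tau_v=\min\{J+1,\log^+|v|\}.$$
At most $k$ separators are in place at a time, so
$$\sum_v\sigma_v\le kY/K+O_p(1).\tag{5}$$

*Step 1: defects increase the nominal lifetimes.* We have $\tau_v=\sum_{j=0}^J\min\{1,\log^+(|v|/2^j)\}$. Fix $j$, and let $B$ range over the maximal nodes of length at most $2^{j+1}$. The $j$-th terms sum to
$$-1+\sum_B\Big(1+\sum_{v\subseteq B}\log^+\frac{|v|}{2^j}\Big).$$
Put $x=|B|/2^j$. We claim that the bracket is at least $x+\frac16\sum_A\delta_j(A)$, where $A$ ranges over the $r$ members of $\Pi_j$ inside $B$.

The function $1+\log^+x-x$ equals $1-x$ on $[0,1]$. By concavity it is at least $\frac16\min(x-1,2-x)$ on $[1,2]$. There are three cases.

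- If $r=1$, then $x\le3/2$ and the claim follows.
- If $r=2$, then $x>3/2$. Let the children have lengths $x_12^j$ and $x_22^j$. Their defects sum to $2-x+2\sum_i(x_i-1)^+$, and $(x_i-1)^+\le\log^+x_i$.
- If $r\ge3$, then $r-2$ proper descendants of $B$ are longer than $\frac32 2^j$. They contribute at least $(r-2)\log\frac32\ge r/6$, while each defect is at most $1$.

Summing over $B$ and $j$ gives
$$\sum_v\tau_v\ge2Y-Y/2^J+E/6-O_p(1).\tag{6}$$

*Step 2: the actual lifetimes are almost as long.* We bound the losses $\tau_v-\sigma_v$ using (4). Nodes of length at most $1$ cause no loss.

If $1<|v|\le3/2$, then $\sigma_v\ge\tau_v-(|v|-1)/(2K)\ge(1-\frac1{2K})\tau_v$. The loss is at most $\sigma_v/K$. By (5), these losses total $O(Y/K)$.

If $\frac32 2^j<|v|\le\frac32 2^{j+1}$ with $0\le j<J$, the loss is at most $1/(2K)$ times the difference in length of the children of $v$. Let $A\in\Pi_{j+1}$ consist of $r$ members $A'$ of $\Pi_j$. Then $A$ contains $r-1$ such nodes, and
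$$\beta_A:=2\delta_{j+1}(A)+\sum_{A'}\delta_j(A')\ge|r-2|.$$
For $r=2$ the single difference is at most $2^j\beta_A$. For $r\ge3$ the differences sum to at most $3\cdot2^j(r-1)\le6\cdot2^j\beta_A$. The $\beta_A$ over all levels sum to at most $3E$, so these losses total at most $\frac92 2^JE/K$.

If $|v|>\frac32 2^J$, choose $U\ni x_v$ of length $\min(|v|,2^{J+1})$. The loss is at most $2^J/K$. There are at most $Y/2^J+E_J$ such nodes, so these losses total at most $Y/K+2^JE/K$.

By the choice of $J$, all losses together are at most $E/12+O(Y/K)$. With (5) and (6), this gives $E/12\le(k-2K+O(1))Y/K$. ∎

**Fluctuations.** We now define an analogue of (2) for the given algorithm. Let $\theta_j$ be the continuous function with $\theta_j(0)=0$ that increases linearly by $1$ across each member of $\Pi_j$ and has slope $2^{-j}$ outside $[0,Y]$. Then $\int|\theta_j'-2^{-j}|=E_j$. Put
$$z_j(y)=\{\theta_j(y-jK)\}-\{\theta_j(y-(j+1)K)\},\qquad Z=\sum_{j=0}^Jz_j.$$
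Below, expectations and probabilities refer to a uniform $y\in[0,Y)$.

**Lemma 6.** $\mathbb E|Z|=O(\Delta)$.

*Proof.* Let $N(y)=\sum_j\big(\lfloor\theta_j(y-jK)\rfloor-\lfloor\theta_j(y-(j+1)K)\rfloor\big)$. For $(J+1)K\le y<Y$, this counts the pairs $(j,x)$ such that $x$ is an inner boundary of $\Pi_j$ and $jK\le y-x<(j+1)K$. Distinct pairs have distinct $x$. So $N(y)-k$ is at most the number of counted pairs whose separator is already gone.

Let $x$ separate $A,A'\in\Pi_j$, and put $\delta=\delta_j(A)+\delta_j(A')$. The node split at $x$ contains $U=A\cup A'$. If $\delta\le1/2$, then (4) shows that $x$ stays for at least $(j+1-2\delta)K$ time. So $(j,x)$ is counted after the removal of $x$ for at most $2\delta K$ time. This bound is trivial for $\delta>1/2$. Hence
$$\int_0^Y(N-k)^+\le4KE+O_p(1).$$

The function $N+Z=\sum_j\big(\theta_j(y-jK)-\theta_j(y-(j+1)K)\big)$ has $L^1$ distance at most $KE$ from the constant $2K-K/2^J$. By Lemma 5, we obtain $\mathbb E[(-Z)^+]=O(\Delta)$. Finally, $\int_0^YZ=O_p(1)$, because each $z_j$ is a difference of two shifts of a bounded function. ∎

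We now show that the runs of $p$ force $Z$ to oscillate. Put $\varepsilon_i=KE_i/Y$, so that $\sum_i\varepsilon_i=O(\Delta)$. For an integer $s\ge3$ and a real $\varepsilon>0$, call a level $j$ *good* if
$$\Big\|\frac p{2^{j+1}}\Big\|\ge\frac14,\qquad2^s\Delta\le2^j\le\frac{2^{J-s}}\Delta,\qquad\sum_{|i-j|\le s}\varepsilon_i\le\varepsilon.\tag{7}$$
Let $\bar Z_i$ be obtained by averaging $Z$ over the dyadic intervals of length $2^i$.

**Lemma 7.** There are absolute constants $s$ and $\varepsilon$ such that, for large $Y$, every good level $j$ satisfies
$$\mathbb P\big[\,|\bar Z_{j-s}-\bar Z_{j+s}|\ge1/20\,\big]\ge2^{-2s-1}.$$

*Proof.* Write $\mathrm e(x)=\exp(2\pi\mathrm ix)$ and $\psi(x)=\{x\}-\frac12$. Cut $[0,Y)$ into windows $I=[a,a+2^{j+s})$, and let $\langle\cdot\rangle_I$ denote the average over $I$. On $I$ define the test function
$$w(a+x)=\mathrm e\big(-\lfloor x/2^{j-s}\rfloor/2^s\big).$$
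It has mean zero and total variation $O(2^s)$, and it is within $O(2^{-s})$ of $\mathrm e(-x/2^j)$. We estimate $\langle z_iw\rangle_I$ in three ranges of $i$.

**Case 1: $i<j-s$.** The function $\psi\circ\theta_i$ integrates to zero between consecutive points where $\theta_i$ is an integer. So $z_i$ has a primitive of size $O(2^i)$. Integration by parts gives $\langle z_iw\rangle_I=O(2^{i-j})$. These levels contribute $O(2^{-s})$.

**Case 2: $i>j+s$.** The function $w$ has a primitive of size at most $2^j$ that vanishes at both ends of $I$. So $|\langle z_iw\rangle_I|$ is at most $2^j/|I|$ times the variation of $z_i$ on $I$. The variation of $z_i$ on $[0,Y)$ is $O(Y/2^i+E_i)$. Averaged over the windows, the absolute contribution of these levels is therefore $O(2^{-s}+2^j\Delta/K)=O(2^{-s})$.

**Case 3: $|i-j|\le s$.** Replacing $w$ by $\mathrm e(-x/2^j)$ costs $O(s2^{-s})$ in total. Let
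$$\alpha_i=\theta_i(a-iK),\qquad\eta_I=\sum_{|i-j|\le s}\int_{a-(i+1)K}^{a-(i-1)K}|\theta_i'-2^{-i}|.$$
The average of $\eta_I$ over the windows is at most $3\varepsilon$. Up to an error $\eta_I$, the two values of $\theta_i$ in $z_i(a+x)$ are $\alpha_i+x/2^i$ and $\alpha_i+(x-K)/2^i$. Each of these linear functions runs through a whole number of periods of $\psi$ on $I$. Substituting them thus changes the average by $O(\eta_I)$.

The Fourier coefficient of $\psi$ at $h\ne0$ is $-1/(2\pi\mathrm ih)$. With $\zeta=\mathrm e(-K/2^j)$, these levels therefore contribute
$$-\frac{1-\zeta}{2\pi\mathrm i}\sum_{r=0}^s2^{-r}\mathrm e(2^r\alpha_{j+r})+O(s2^{-s})+O_s(\eta_I).\tag{8}$$

Nestedness prevents this sum from cancelling. Ignore the $O_p(1)$ windows with $a<(J+1)K$. For $j\le i<j+s$, the interval $[a-(i+1)K,\,a-iK]$ contains a boundary of $\Pi_{i+1}$. Both $\theta_i$ and $\theta_{i+1}$ are integers there. Comparing with their linear approximations gives
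$$\|2\alpha_{i+1}-\alpha_i+K/2^i\|\le3\eta_I.$$
It follows that $\mathrm e(2^r\alpha_{j+r})=\mathrm e(\alpha_j)\zeta^r+O_s(\eta_I)$.

By (7), $\|K/2^j\|\ge\frac14-\Delta/2^{j+1}\ge\frac16$, so $|1-\zeta|\ge1$. Also $|\sum_{r=0}^s(\zeta/2)^r|\ge\frac12$. The main term of (8) thus has modulus at least $1/(4\pi)-O_s(\eta_I)$.

Combining the three cases, $|\langle Zw\rangle_I|$ is at least $1/(4\pi)$ minus a nonnegative error. As $Y\to\infty$, the average of this error over the windows is $O(s2^{-s})+O_s(\varepsilon)+o(1)$. Choose $s$, and then $\varepsilon$, so that this is below $1/100$. By Markov's inequality, at least half of the windows satisfy $|\langle Zw\rangle_I|\ge1/20$.

Finally, $\langle Zw\rangle_I=\langle(\bar Z_{j-s}-\bar Z_{j+s})w\rangle_I$. So in each such window, $|\bar Z_{j-s}-\bar Z_{j+s}|\ge1/20$ on at least one of the $2^{2s}$ dyadic subintervals of length $2^{j-s}$. ∎

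**Theorem 2.** There is a constant $c>0$ such that $D_p\ge\ln4+c\sqrt{\rho(p)}/p$ for every $p\ge2$.

*Proof.* Let $G$ be the number of good levels. If a run of ones in $p$ has its highest digit in position $j-1$, then $\|p/2^{j+1}\|\ge1/4$. This gives $\rho(p)$ candidates $1\le j\le J+O(1)$. The second condition in (7) excludes $O(1+\log\Delta)$ of them, and the third excludes $O(\Delta)$. So $\rho(p)\le G+O(\Delta)$.

Choose a set $S$ of at least $G/(2s)$ good levels with mutual distances at least $2s$, and put $\pi_0=2^{-2s-1}$. The number of $j\in S$ for which the event of Lemma 7 occurs is at most $|S|$ and has mean at least $\pi_0|S|$. With probability at least $\pi_0/2$, it is therefore at least $\pi_0|S|/2$.

The functions $\bar Z_{j\pm s}$ for $j\in S$, ordered by decreasing index, form a martingale. We have just shown that $Q=\Omega(\sqrt G)$ with constant probability. By (1) and Lemma 6, $\sqrt G=O(\Delta)$. Hence $\rho(p)=O(\Delta^2)$.

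It remains to convert $\Delta$ into a ratio. We have $1/b=\frac12+\frac12\coth\frac\lambda2\le\frac12+\frac1\lambda+\frac\lambda{12}$, and $\lambda\le\ln4$ because $b\le3/4$. Since $\Delta\ge1$,
$$pb-\ln4\ge b\Big(\Delta-\ln2-\frac{(\ln4)^2}{12}\Big)\ge\frac\Delta{10p}.\qquad∎$$

## 4 Randomized Partitioning

### 4.1 Algorithm

We construct a dyadic scheme whose ratio is good on average over $\ln t$, and then scale it randomly. Let $K=\lfloor k/2\rfloor$, with $q,\lambda,J,M$ as in Section 2. We write $\operatorname{avg}$ for a long-run average. The weights of the pieces come from the following process, in which each token stands for a reusable separator.

> **Algorithm 2.** Put one token on each of the positions $1,\dots,2K$. For $n=1,2,\dots$:
> - let $y_n$ be the smallest occupied position, and set $\ell_n=q^{y_n}$;
> - move one token from $y_n$ to $y_n+r(n)K$.

Each residue class modulo $K$ holds two tokens. So the nondecreasing sequence $y_n$ takes every value at most twice. The tokens stay within bounded distance of each other, so the process is eventually periodic up to translation. The average rank is below $2$, and summing the token positions gives
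$$y_n\le n+O_p(1).\tag{9}$$
Let $L(y)=\#\{n:y_n\le y\}$ and $a(y)=L(y)-y$. Then $|a(y+1)-a(y)|\le1$.

**Lemma 8.** For $1\le h\le K$, the quantity $|a(y+h)-a(y)|$ is $O(J)$ for all large $y$, and its average over $y$ is $O(\log2h)$.

*Proof.* Let $c(y)=L(y+h)-L(y)\le2h$. Consider the $2h$ tokens whose residue classes meet $(y,y+h]$. Each makes exactly one move from a position at most $y+h$ to a position beyond $y+h$. These moves are the steps $n$ such that, for some $0\le i\le J$, we have $y_n\in(y-iK,y+h-iK]$ and $2^i\mid n$.

The steps with $y_n$ in a given interval are consecutive. Hence
$$2h=\sum_{i=0}^J2^{-i}c(y-iK)+\xi(y),$$
where $\xi$ is a sum of $J+1$ rounding errors, each of size at most $1$. The $i$-th error is a difference of two nonnegative quantities with averages at most $2h/2^i$. So $|\xi|\le J+1$ and $\operatorname{avg}|\xi|=O(\log2h)$.

Subtract the identity at $y-K$ from twice the identity at $y$:
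$$2h=2c(y)-2^{-J}c(y-(J+1)K)+2\xi(y)-\xi(y-K).$$
The second term on the right is $O(1)$, and the lemma follows. ∎

In particular, for large $i$ we have $y_{i+K}\le y_i+2K$.

We now decide the order of removals. For a separator $i$ of rank $j\le J$, let $\omega_i$ be the maximum of $|(y_m-m)-(y_i-i)|$ over the pieces $m$ in its span, and put $e_i=\omega_i+1+4^j/K$. For rank $J+1$, put $e_i=4K$. The *nominal key* of $i$ is $y_i+r(i)K$, and its *key* is
$$\kappa_i=y_i+r(i)K+e_i.$$

For large $i$, the span of $i$ has weight at most $q^{\kappa_i}$. This follows from Lemma 1(b) for ranks up to $J$, and from $t_{i+M}\le4Kq^{y_i+2K}$ for rank $J+1$. Let $\gamma_n$ be the $(n-2K)$-th smallest key.

**Lemma 9.** For large $n$ we have $y_n\le\gamma_n<y_n+K$. Moreover, $\operatorname{avg}(\gamma_n-y_n)=O(1)$.

*Proof.* We first bound the $e_i$. Since $y_m-m+a(y_m)\in\{0,1\}$, the value $\omega_i$ is at most $1$ plus the oscillation of $a$ between the smallest and largest $y_m$ in the span. By Lemma 8, $e_i=O(J+2^{r(i)})$ for large $i$.

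For the average, fix a rank $j\le J$ and put $h=\lceil2^{j/2}\rceil$. Let $\bar a(y)$ be the mean of $a(y),\dots,a(y+h-1)$. Then $|a-\bar a|\le h$, and Lemma 8 gives $\operatorname{avg}|\bar a(y+1)-\bar a(y)|=O(j/h)$.

Each $\omega_i$ of rank $j$ is at most $1+2h$ plus the variation of $\bar a$ on the range of its span. These ranges overlap only at endpoints. By (9), rank $j$ thus contributes $O(h/2^j+j/h)$ to the average of $\omega_i$. Summing over the ranks gives $\operatorname{avg}e_i=O(1)$.

The multiset of all $y_n$ consists of $1,\dots,2K$ and the nominal keys. So for large $n$, the $(n-2K)$-th smallest nominal key is $y_n$, and $\gamma_n\ge y_n$. The $n-2K$ smallest nominal keys belong to indices below $n$. Comparing the keys of these indices with the $n-2K$ smallest keys gives
$$\sum_{2K<m\le n}(\gamma_m-y_m)\le\sum_{i\le n}e_i+O_p(1).$$

Finally, let $y=y_n+K-1$. By Lemma 8, at least $n-K-O(J)$ nominal keys are at most $y$. Among these, only $O(1+J/2^j)$ of rank $j$ can have a key above $y$, which is $O(J)$ in total. So at least $n-2K$ keys are at most $y$. ∎

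After step $n$, our scheme holds the separators $1,\dots,n$ except for those with the $n-2K$ smallest keys, with ties broken by index. Since $\kappa_i\ge y_i+K$, Lemma 9 shows that for large $n$ all the excluded indices are below $n$. Exactly $2K\le k$ separators are therefore in place. We follow this rule from some late step $n_0$ on. Before that, we insert only the separators needed after step $n_0$.

**Theorem 3.** $R_p\le\ln4+O(1/p)$.

*Proof.* Lemma 8 gives $L(y)-L(y-h)=h+O(J(1+h/K))$ whenever $y-h$ is large. Summation by parts then gives $t_n=q^{y_n}(1/\lambda+O(J))$ for large $n$. Thus
$$x_n:=\ln(t_n/t_{n-1})=\lambda+O(J\lambda^2).$$
By (9), $\bar x:=\operatorname{avg}x_n\le\lambda$.

By Lemmas 1(a) and 9, on $[t_{n-1},t_n]$ with $n$ large we have
$$\frac{g(t)}t\le q^{\gamma_n-y_n}(e^{x_n}-1)\le x_n+O\big(\lambda^2(1+\gamma_n-y_n)\big).$$
Averaging over $\ln t$ gives step $n$ the weight $x_n$. The average of this upper bound is therefore
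$$\frac{\operatorname{avg}x_n^2}{\bar x}+O(\lambda^2)=\bar x+O(J^2\lambda^3)+O(\lambda^2)\le\lambda+O(\lambda^2).$$

The sequence $\gamma_n-y_n$ is eventually periodic, and $x_n$ converges to a periodic sequence. So the same estimate holds on every sufficiently long and sufficiently late interval of $\ln t$.

Now shrink the scheme by the factor $e^U$, where $U$ is uniform in $[\Lambda,2\Lambda]$ and $\Lambda$ is large. At every time $t\ge t_0$, the expected ratio is at most $p(\lambda+O(\lambda^2))=\ln4+O(1/p)$. ∎

### 4.2 Lower Bound

Here we must bound the average ratio of a deterministic algorithm, not just its worst ratio. Merging weights $a$ and $c$ raises the sum of the logarithms of the block weights by at least $\ln(4/(a+c))$. We use this sum as a potential, with a correction for very small blocks.

**Theorem 4.** For every $p\ge2$, $R_p\ge\dfrac p{p+3}\ln4$.

*Proof.* Fix a lazy deterministic algorithm. We claim that
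$$\int_{t_0}^T\frac{dt}{g(t)}\le\frac{p+3}{\ln4}\ln T+O(1).\tag{10}$$
In this proof, $O(1)$ may depend on the algorithm but not on $T$.

If there are only finitely many insertions, then $g(t)\ge t-O(1)$ and (10) is clear. Otherwise, let $t_n$ be the insertion times and $\ell_n$ the weights of the pieces between them. Put $g_n=g(t_n)$ and $u_n=\ell_n/g_n\le1$.

For a union $B$ of consecutive pieces, let $|B|$ now denote its weight. Let $\mu(B)$ be the sum of its $u_n$, and put $G(B)=|B|/\mu(B)$. This is a weighted mean of the $g_n$ in $B$. Call $B$ *light* if $\mu(B)\le1$, and *heavy* otherwise. Define
$$F(B)=\begin{cases}G(B)\,4^{\mu(B)-1}&\text{if $B$ is light,}\\|B|&\text{if $B$ is heavy.}\end{cases}$$

For $n\ge k$, let $\Phi_n$ be the sum of $\ln F$ over the $k$ completed blocks after step $n$. Then $\Phi_n\le k\ln g_n$. Each step $n>k$ adds a piece and merges a block $A$ with its right neighbour $B$ into a block $C$. Hence
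$$\Phi_n-\Phi_{n-1}=u_n\ln4-\ln\chi_n,\qquad\chi_n=\frac{4F(A)F(B)}{g_nF(C)}.$$

We bound $\chi_n$ using $G(A)\le G(C)\le G(B)\le g_n$ and $|C|\le g_n$, together with $4^u\le(1+u)^2$ for $0\le u\le1$.

**Case 1: $C$ is light.** Then $\chi_n=G(A)G(B)/(g_nG(C))\le1$.

**Case 2: $A$ and $B$ are heavy.** Then $\chi_n\le4|A||B|/|C|^2\le1$.

**Case 3: one part is light, with values $\mu=u$ and $G$, and the other is heavy with weight $w\ge G$.** Then $\chi_n\le(1+u)^2Gw/(uG+w)^2\le1$. This covers all merges in which $A$ is light and $B$ is heavy.

**Case 4: $A$ and $B$ are light and $C$ is heavy.** Then $4^{\mu(C)-1}\le\mu(C)^2\le|C|^2/G(A)^2$, so $\chi_n\le G(B)/G(A)$. The blocks $C$ of this kind are pairwise disjoint. Up to step $N$, their values $\ln\chi_n$ therefore sum to at most $\ln(g_N/g_1)$.

**Case 5: $A$ is heavy, $B$ is light, and $|A|<G(B)$.** Then $1+\mu(B)\le|C|/|A|$, so
$$\chi_n\le\frac{|C|\,G(B)}{|A|\,g_n}\le\frac{\min(|C|,G(B))}{|A|}.$$
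The intervals $(|A|,\min(|C|,G(B)))$ of these merges are pairwise disjoint. Indeed, if $x$ lies in such an interval, then $G(A)<x<G(B)$, so $C$ contains the first piece $m$ with $g_m>x$. Two merges with the same $x$ would thus produce nested blocks $C\subsetneq C'$. But $C\subseteq A'$ contradicts $|A'|<x<|C|$, and $C\subseteq B'$ contradicts the lightness of $B'$. So these values $\ln\chi_n$ also sum to at most $\ln(g_N/g_1)$.

Altogether,
$$\ln4\sum_{n\le N}u_n\le(k+2)\ln g_N+O(1).$$

On $[t_{n-1},t_n]$ we have $g(t)\ge\max(g_{n-1},t-t_{n-1})$. Integrating, and using $1+\ln x\le x$, gives
$$\int_{t_{n-1}}^{t_n}\frac{dt}{g(t)}\le u_n+\ln\frac{g_n}{g_{n-1}}.$$
A final incomplete interval $[t_N,T]$ contributes at most $1+\ln(T/g_N)$. Since $g_N\le T$ and $k+2+\ln4\le p+3$, this proves (10).

By (10) and the Cauchy–Schwarz inequality, every deterministic algorithm satisfies
$$\liminf_{T\to\infty}\frac1{\ln T}\int_{t_0}^T\frac{g(t)}t\,\frac{dt}t\ge\frac{\ln4}{p+3}.$$
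For a randomized algorithm, take expectations and apply Fatou's lemma. This gives $\sup_t\mathbb E[g(t)]/t\ge\ln4/(p+3)$. ∎

Theorem 2 shows that $D_p>\ln4$ for every $p$. Our bounds leave the sign of $R_p-\ln4$ open. It is negative for $p=2$ [10]. Is it negative for every $p$?

## 5 From Flows to Integer Sequences

In the problem PART of [10], positive integers arrive one at a time, and a separator can be inserted only after the current integer. The bottleneck value is compared with that of an optimal partition into $p$ contiguous blocks. We transfer our results by rounding, as in [10].

**Corollary 1.** The lower bounds of Theorems 2 and 4 hold for PART, even on all-ones sequences. The upper bounds of Theorems 1 and 3 hold for PART with an additional term $p\,w_{\max}/S$, where $w_{\max}$ is the largest weight and $S$ is the total weight.

*Proof.* A $c$-competitive algorithm for all-ones sequences gives an algorithm for FLOW with $\mathbb E[g(t)]\le c(t/p+1)+1$. Letting $t_0\to\infty$ proves the first claim.

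Conversely, simulate an algorithm for FLOW with $t_0=1$ on the total weight seen so far. Move each separator to the end of the request that contains it. This raises the bottleneck value by at most $w_{\max}$, and the optimum is at least $S/p$. ∎
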